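# Strict MML is NP-Hard for the Trinomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict Minimum Message Length (SMML) inference selects the two-part code of least expected length. In 2002, Farr and Wallace gave an efficient algorithm for the binomial model, proved NP-hardness for unrestricted models, and left the trinomial open. We prove that the trinomial case is NP-hard. This holds when the data distribution is the exact marginal of an explicitly given prior, and even if one only wants the estimate for a single observation, to within a standard error. The optimal length is NP-hard to approximate to inverse-polynomial accuracy, but we show that any constant accuracy can be reached in polynomial time. We also obtain NP-hardness for the deterministic information bottleneck with three labels, for entropy-penalised $k$-means in the plane, and for the most probable partition under a planar Dirichlet process mixture.

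## I. Introduction

In learning by compression, a *two-part code* describes data by first naming a hypothesis and then encoding the data as though that hypothesis were true. SMML [1], [2] minimises the expected length of such a description and takes the named hypothesis as its estimate. This amounts to partitioning the possible observations into cells, one for each hypothesis.

For the binomial model the optimal cells are intervals, and Farr and Wallace [3] showed how to find them efficiently. They also proved that the problem is NP-hard when the model is unrestricted. The simplest case between these extremes is the following.

**Definition 1.** Let $X=\{x\in\mathbb Z_{\ge0}^3:x_1+x_2+x_3=N\}$, and let $p(x|\theta)=\binom Nx\prod_j\theta_j^{x_j}$. A prior on $\theta$ determines the marginal $r(x)=\mathbf E\,p(x|\boldsymbol\theta)$. For $C\subseteq X$, put
$$q_C=\sum_{x\in C}r(x),\qquad \theta_C=\frac1{q_C}\sum_{x\in C}r(x)\frac xN .$$
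The *message length* of a partition $P$ of $X$ is
$$L(P)=-\sum_{C\in P}\sum_{x\in C}r(x)\log\big(q_C\,p(x|\theta_C)\big).$$
The *trinomial SMML problem* is to find a partition of minimum length $L^*$, given $N$ in unary and a finitely supported prior with rational points and weights. An *SMML estimate* at $x$ is the value $\theta_C$ for the cell containing $x$ in an optimal partition.

The table of $r$ can be computed from this input in polynomial time. Hardness therefore carries over to the version in which $r$ itself is the input.

Farr and Wallace suspected that the trinomial problem is NP-hard. We prove this in Theorem 2, which also shows that it is NP-hard to approximate one SMML estimate to within $\sqrt{(\log N)/N}$.

Our priors are nearly uniform on a well-separated triangular grid. We show that an optimal partition has exactly one cell for each grid point. These cells are fully determined, except for a single observation between each pair of neighbours. Assigning such an observation slightly changes the weight and the mean of the cell that receives it, and this changes the cost of assigning the others. The resulting interactions encode the independent set problem.

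The prior is part of the input, and we make no claim about a single fixed prior, such as the uniform one. The observations whose estimates are hard to compute have small probability. Appendix A shows that hardness at constant accuracy in the message length is impossible unless P = NP, by giving an approximation scheme. Appendix B treats Gaussian clustering.

## II. Definitions

### A. Notation

Logarithms are natural, terms of probability zero are omitted, and $|\cdot|$ is the Euclidean norm. Random variables are in boldface. NP-hardness is with respect to polynomial-time Turing reductions. Real quantities are computed to polynomially many digits.

The reductions have a size parameter $D$. Their asymptotic estimates are uniform, with absolute constants, and $D$ is assumed to exceed a sufficiently large absolute constant.

### B. Code-books

A *codeword* is a nonzero vector $B\in[0,\infty)^3$. It represents a weight $\|B\|_1$ together with a parameter $B/\|B\|_1$. Write
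$$f_B(x)=\|B\|_1\;p\big(x\,\big|\,B/\|B\|_1\big),$$
so that $\sum_xf_B(x)x/N=B$. If $B$ and $B'$ have positive entries, then $\log(f_B/f_{B'})$ is an affine function of $x$.

The *moment* of a cell is the codeword $T_C=q_C\theta_C$. In these terms,
$$L(P)=\sum_{C\in P}\Psi(T_C)-\sum_xr(x)\log\binom Nx,\tag{1}$$
where $\Psi(T)=(N-1)\|T\|_1\log\|T\|_1-N\sum_jT_j\log T_j$. Let $T=q\theta$ have positive entries, let $U\in\mathbb R^3$, and put $\bar U=\sum_jU_j$. Differentiation gives
$$\nabla\Psi(T)\cdot\frac xN=\log\binom Nx-\log f_T(x)-1,\tag{2}$$
$$\nabla^2\Psi(T)[U,U]=-\frac1q\Big(\bar U^2+N\sum_j\frac{(U_j-\theta_j\bar U)^2}{\theta_j}\Big).\tag{3}$$

A *code-book* is a finite family $\mathcal B$ of codewords, whose weights need not sum to one. Its cost is
$$J(\mathcal B)=-\sum_xr(x)\log\max_{B\in\mathcal B}f_B(x)+\sum_{B\in\mathcal B}\|B\|_1-1 .$$
The following is a form of the standard optimality conditions [2], [4].

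**Lemma 1.** *Suppose that $r$ is positive. Then $\min J=L^*$. The moments of any optimal partition minimise $J$, and each $x$ lies in a cell $C$ that maximises $f_{T_C}(x)$.*

*Proof.* For a fixed cell $C$, the expression $\|B\|_1-\sum_{x\in C}r(x)\log f_B(x)$ is minimised by $B=T_C$. Given $\mathcal B$, assign each $x$ to a maximising codeword, discard unused codewords, and replace the others by the moments of their cells. This gives a partition with $L(P)\le J(\mathcal B)$.

Conversely, the moments of any $P$ have cost at most $L(P)$. The inequality is strict if some $x$ is not in a maximising cell. ∎

### C. The spin problem

Let $a=(1,-1,0)$ and $b=(1,0,-1)$. These generate the triangular lattice of integer vectors with coordinate sum zero. Its shortest nonzero vectors are $\pm a,\pm b,\pm(a-b)$, of squared length $2$. All other nonzero vectors have squared length at least $6$. Put
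$$V=\{ia+jb:0\le i,j<D\},\qquad k=D^2 .$$
Let $E$ be the set of edges $e=(u,u+d_e)$ with both ends in $V$ and $d_e\in\{a,b,a-b\}$. Set $\iota_{ve}=1$ if $v$ is the first end of $e$, and $\iota_{ve}=-1$ if it is the second.

**Definition 2.** Given $\gamma\in[0,\frac12]$ and *fields* $h_e$, the *value* of a spin vector $\sigma\in\{-1,1\}^E$ is
$$W(\sigma)=\sum_{v\in V}\bigg(\Big|\sum_{e\ni v}\sigma_ed_e\Big|^2+\gamma\Big(\sum_{e\ni v}\iota_{ve}\sigma_e\Big)^2\bigg)+\sum_eh_e\sigma_e .$$

Computing the independence number $\alpha(G)$ of a planar graph of maximum degree three is NP-hard [5]. Isolated vertices can be counted and removed in advance.

**Lemma 2.** *Given a planar graph $G$ with degrees in $\{1,2,3\}$, one can find in polynomial time a polynomially bounded $D$, exceeding any prescribed constant, and a marked edge $e_p\in E$ for each vertex $p$ of $G$, with the following property. For any rational $\gamma\in[0,\frac12]$, one can compute in polynomial time fields $|h_e|\le60$ and a number $W_0$ such that*
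$$\max W=W_0+4(1-\gamma)\alpha(G).$$
*Moreover, if $W(\sigma)>\max W-2$, then $\{p:\sigma_{e_p}=1\}$ is a maximum independent set.*

The proof is in Appendix C. We will introduce the fields by perturbing codewords, using the next lemma.

**Lemma 3.** *Given $|h_e|\le60$, one can compute affine functions $g_v$, $v\in V$, on the plane of the lattice such that*
$$(g_u-g_v)\big(\tfrac{u+v}2\big)=h_e\quad\text{for every }e=(u,v)\in E.$$
*The values $g_v(v)$ and the gradients of the $g_v$ are $O(D^4)$.*

*Proof.* Let $(t_1,t_2,t_3)=(a,-b,b-a)$, and let $S_j$ be the shift $S_j\phi(v)=\phi(v+t_j)$. The shifts commute, and $S_1S_2S_3=1$.

Describe $g_v$ by $\phi_0(v)=g_v(v)$ and $\phi_j(v)=g_v(v+t_j/2)-g_v(v)$. Such numbers define an affine function exactly when $\phi_1+\phi_2+\phi_3=0$. The required equations are
$$(1-S_j)\phi_0+(1+S_j)\phi_j=\tilde h_j,\qquad j=1,2,3,$$
where $\tilde h_j$ lists the fields in direction $t_j$, signed according to orientation and extended by zero.

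Solve $(1+S_j)\psi_j=\tilde h_j$, then solve $\prod_j(1-S_j)F=-\sum_j\psi_j$, and set
$$\phi_0=\prod_i(1+S_i)F,\qquad \phi_j=\psi_j-(1-S_j)\prod_{i\ne j}(1+S_i)F .$$
The required equations hold by substitution. The condition $\phi_1+\phi_2+\phi_3=0$ follows from the identity
$$\sum_j(1-S_j)\prod_{i\neq j}(1+S_i)=-\prod_j(1-S_j).$$

An equation $(1\pm S_j)\phi=\psi$ is solved by setting $\phi=0$ on a coordinate axis transverse to $t_j$ and taking signed partial sums along lines. On the hexagon $\{ia+lb:|i|,|l|,|i+l|\le3D\}$, this increases the maximum absolute value by a factor of at most $3D$. Four such steps lead from $\tilde h$ to $F$. ∎

## III. Background, earlier work, and aims

### A. The role of the objective in learning

Let $\mathbf t$ be the cell containing $\mathbf x$, and let $\mathbf y$ be the outcome of a uniformly chosen trial, so that $\Pr(\mathbf y=j\mid\mathbf x=x)=x_j/N$. Equation (1) says that
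$$L(P)=H(\mathbf t)-N\,I(\mathbf t;\mathbf y)+\text{const}.\tag{4}$$
This is the objective of the deterministic information bottleneck [6], with trade-off parameter $N$.

With a Gaussian likelihood, the same criterion is entropy-constrained vector quantisation [4], or entropy-penalised $k$-means. It also governs the large-sample behaviour of the maximum a posteriori (MAP) partition in a Dirichlet process Gaussian mixture [7]. In all of these problems, the objective determines the number of clusters.

### B. The history of the complexity question

The closest earlier work is [3]. Its algorithm covers essentially one-dimensional problems, its hardness theorem allows unrestricted models, and for the trinomial it offers a heuristic. Dahl [8] gave an efficient algorithm for MAP partitions in a class of univariate models. Dowty [9] showed that SMML cells are convex polytopes for exponential families with continuous sufficient statistics.

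When the number of clusters is prescribed and there is no entropy penalty, $k$-means is NP-hard in the plane [10], [11]. Related hardness results hold for Bregman divergences [12], and Kullback–Leibler clustering is APX-hard in unbounded dimension [13].

### C. Does a prior make the problem easy?

The planar reductions just mentioned place data points wherever their gadgets require. Definition 1 does not allow this. Every point of the prior is spread by sampling noise, and the scale of this noise is also the scale at which SMML merges hypotheses. A gadget small enough to be merged is therefore blurred, while a much larger one is not merged.

We use the lattice structure of the observations to get around this. Even between well-separated hypotheses, one observation can be balanced so finely that its assignment depends on the rest of the partition.

### D. Aims of this paper

We aim to locate the boundary of tractability for multinomial SMML, both in the number of outcomes and in the accuracy required.

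Several ingredients are borrowed. Barahona [14] encoded independent sets by planar spin systems with a field. The approximation scheme uses the shifted grids of Hochbaum and Maass [15]. It also bounds the spread of optimal cells by splitting them, a device that Brand [16, Lemma 7] uses to bound their probability.

## IV. Hardness analysis

### A. A special family of priors

Fix $G$, and take $D$ from Lemma 2. Put $n=D^{20}$ and $N=3n$, so that $k=n^{1/10}$. Choose an integer $K=\sqrt{20n\log n}+O(1)$, and set
$$\tau=\frac{K^2}n=20\log n+o(1),\qquad \delta=\frac{\sqrt3}{2\pi n}\exp(-\tau)=\Theta(n^{-21}).$$
Take the fields of Lemma 2 for $\gamma=1/\tau$, and the corresponding functions $g_v$ of Lemma 3.

For $x\in X$, write $y=x-(n,n,n)$. Each vertex $v$ has a *centre* $x_v$, and each edge $e=(u,v)$ has a *switch* $x_e$:
$$x_v=(n,n,n)+2Kv,\qquad x_e=(n,n,n)+K(u+v).$$
All of these points lie in $X$. Define the bilinear form
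$$Q(z,z')=\langle z,z'\rangle+n^{-2}(z_1z_1'-z_2z_2'),$$
write $Q(z)=Q(z,z)$, and consider the affine functions
$$\ell_v(x)=\frac{Q(y)-Q(y-2Kv)}{2n}=\frac{2K}n\langle y,v\rangle-2\tau|v|^2+O(n^{-1}).\tag{5}$$
Let $\ell=\max_v\ell_v$. The small second term in $Q$ removes all ties except those at switches.

**Lemma 4.** *At any $x\in X$, the vertices with $\ell_v(x)\ge\ell(x)-\tau$ are pairwise adjacent. At a switch $x_e$, the maximisers of $\ell_v(x)$ are the two ends of $e$. At every other $x$, the maximiser is unique. In both cases, each remaining vertex has $\ell_v(x)\le\ell(x)-n^{-3}$.*

*Proof.* Let $u,v$ be distinct and nonadjacent, with $u+v=ia+jb$. The points
$$u'=\lceil i/2\rceil a+\lfloor j/2\rfloor b,\qquad v'=u+v-u'$$
belong to $V$ and satisfy $|u'-v'|^2\le2$. By the parallelogram law,
$$\ell_{u'}+\ell_{v'}-\ell_u-\ell_v=\tau\big(Q(u-v)-Q(u'-v')\big)\ge3\tau .$$
This proves the first claim.

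For $e=(u,v)$ and $z=x-x_e$,
$$\ell_v(x)-\ell_u(x)=\frac{2K}nQ(z,d_e).\tag{6}$$
If $\langle z,d_e\rangle\ne0$, then $|Q(z,d_e)|\ge\frac12$. Otherwise the two coordinates of $z$ on the support of $d_e$ are equal, and they are nonzero unless $z=0$. The coefficients $1,-1,0$ in the second term of $Q$ are distinct, so $z\ne0$ gives $|Q(z,d_e)|\ge n^{-2}$. Thus $|\ell_u-\ell_v|\ge n^{-3}$ except at $x_e$. Together with the first claim, this settles all points that are not switches.

Finally, for a vertex $w\ne u,v$,
$$|u+v-2w|^2=2|u-w|^2+2|v-w|^2-2\ge6.\tag{7}$$
Hence $\ell_w(x_e)\le\ell_u(x_e)-\tau$, while $\ell_u(x_e)=\ell_v(x_e)$. ∎

Let $\pi_v(x)$ be the uniform distribution on the maximising vertices at $x$. It takes the values $0$, $\frac12$ and $1$, and can be computed exactly.

Write $p_0=p(\cdot|\frac13,\frac13,\frac13)$, and define
$$f_v(x)=\frac1Z\,p_0(x)\exp\Big(\ell_v(x)+\frac{\delta\tau}2\,g_v\big(\tfrac y{2K}\big)\Big),\tag{8}$$
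with $Z$ chosen so that $\sum_{v,x}f_v(x)=1$. The term containing $g_v$ is $O(n^{-20})$ throughout $X$. An exponential tilt of a trinomial is a multiple of a trinomial. Hence $f_v=f_{T_v}$ for a positive codeword $T_v=q_v\theta_v$, which we call the *target* for $v$.

**Lemma 5.** *The targets satisfy*
$$q_v=\frac{1+O(n^{-1/3})}k,\qquad N\theta_v=x_v+O(D^2\log n).\tag{9}$$
*For $|y|=O(KD)$,*
$$f_v(x)=\frac{\sqrt3}{2\pi nk}\exp\Big(-\frac{|x-x_v|^2}{2n}\Big)\big(1+O(n^{-1/3})\big).\tag{10}$$
*Furthermore,*
$$\sum_u\ \sum_{x:\,\pi_u(x)<1}f_u(x)\le n^{-19}.\tag{11}$$

*Proof.* For small $\lambda$ with coordinate sum zero,
$$\log\sum_xp_0(x)\exp\langle\lambda,y\rangle=N\log\Big(\frac13\sum_j\exp\lambda_j\Big)=\frac n2|\lambda|^2+O(n|\lambda|^3).$$
When $|\lambda|=O(KD/n)$, the error is $O(n^{-1/3})$. By (5), for all $u,v\in V$,
$$\sum_xp_0(x)\exp\frac{\ell_u(x)+\ell_v(x)}2=\exp\Big(-\frac\tau2|u-v|^2\Big)\big(1+O(n^{-1/3})\big).\tag{12}$$
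Taking $u=v$ gives $Z=k(1+O(n^{-1/3}))$ and the estimate for $q_v$.

The exponent in (8) has gradient $\lambda=2Kv/n+O(n^{-2})$, and $\theta_{v,j}$ is proportional to $\exp\lambda_j$. This gives the estimate for $N\theta_v$.

For $|y|=O(KD)$, Stirling's formula gives
$$p_0(x)=\frac{\sqrt3}{2\pi n}\exp\Big(-\frac{|y|^2}{2n}\Big)\big(1+O(n^{-1/3})\big),$$
which implies (10).

If $\pi_u(x)<1$, then $\ell_u(x)\le\frac12(\ell_u(x)+\ell_v(x))$ for some $v\ne u$. Summing (12) over distinct pairs bounds the left side of (11) by $(1+o(1))k\exp(-\tau)\le n^{-19}$. ∎

We now choose a prior whose cells have almost exactly the target moments, when each switch is shared equally. For a family $A=(A_v)$ of codewords, let
$$\Gamma_v(A)=\sum_x\pi_v(x)\Big(\sum_uf_{A_u}(x)\Big)\frac xN .$$
The entries of the family $2T-\Gamma(T)$ sum to one. Let $A$ approximate this family to within $O(n^{-39})$, with entries that are multiples of $n^{-40}$ and sum to one.

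**Definition 3.** The *prior associated with $G$* gives weight $\|A_v\|_1$ to the point $A_v/\|A_v\|_1$, for each $v\in V$. Its marginal is $r=\sum_vf_{A_v}$.

This prior is computable in polynomial time, and we use it for the rest of the section.

**Lemma 6.** *The entries of $A$ are positive, $f_{A_v}=(1+O(n^{-17}))f_v$ on $X$, and $\Gamma_v(A)=T_v+O(n^{-36})$.*

*Proof.* For any family $A'$ of codewords,
$$\Delta_v(A'):=\Gamma_v(A')-A'_v=\sum_{u,x}\big(\pi_v(x)-1_{u=v}\big)f_{A'_u}(x)\frac xN .$$
Only terms with $\pi_u(x)<1$ contribute. By (11), $|\Delta_v(T)|\le n^{-19}$, so $A_v=T_v+O(n^{-19})$.

The entries of $T_v$ are $\Theta(1/k)$. Hence $A_v$ is positive, and $\log(f_{A_v}/f_v)=O(Nkn^{-19})=O(n^{-17})$. Applying (11) again,
$$\Gamma_v(A)-T_v=\Delta_v(A)-\Delta_v(T)+O(n^{-39})=O(n^{-36}).\qquad∎$$

### B. Relating optimal partitions to spins

The number of cells is unrestricted, so we must rule out additional cells, however small. The next lemma will do this, because its constant is less than Euler's number $\mathrm e$.

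**Lemma 7.** *Let $\rho(x)=\sum_v\exp(\ell_v(x)-\ell(x))$. For every $\theta$,*
$$\sum_xp(x|\theta)\rho(x)\le2.2 .$$

*Proof.* By Lemma 4, at most three vertices are within $\tau$ of the maximum, so $\rho\le3+o(1)$. Call $x$ *crowded* if three vertices are within $2$ of the maximum. At all other points, $\rho\le2+\mathrm e^{-2}+o(1)$. It suffices to show that the crowded points have probability $o(1)$, uniformly in $\theta$.

The three vertices at a crowded point form a lattice triangle $u,v,w$. Applying (6) to two of its sides shows that $x$ lies in a disc of radius $O(n/K)=o(K)$ about $(x_u+x_v+x_w)/3$. The centres of different such discs are at least $K$ apart.

Under $\theta$ we have $\mathbf E|\mathbf x-N\theta|^2\le N$. Hence $|\mathbf x-N\theta|\le K/4$ except with probability $O(1/\tau)$, and this ball meets at most one disc. That disc contains $O(n^2/K^2)=O(n/\tau)$ points of $X$. Each has all coordinates at least $n/2$, so Stirling's formula gives $p(x|\theta)\le p(x|x/N)=O(1/n)$. The total probability is $O(1/\tau)$. ∎

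For $\sigma\in\{-1,1\}^E$, define a partition $P_\sigma$ with cells indexed by $V$. The switch $x_e$ goes to the first end of $e$ if $\sigma_e=1$, and to the second end otherwise. Every other $x$ goes to its unique maximising vertex.

**Theorem 1.** *Every optimal partition is of the form $P_\sigma$.*

*Proof.* Let $\mathcal B$ consist of the moments of an optimal partition, and put $M=\max_{B\in\mathcal B}f_B$.

We first show that $M$ is close to $r$. Let $M_A=\max_vf_{A_v}$. Since $r\le kM_A$, we have $r\log(r/M_A)\le k(r-M_A)$. By (11) and Lemma 6, $\sum_x(r-M_A)\le2n^{-19}$. Lemma 1 gives $J(\mathcal B)\le J(A)$, and both code-books have total weight one. Therefore
$$\sum_xr\log(r/M)\le n^{-18}.$$
Now $\sum_xM\le1$, and $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. It follows that
$$\sum_x\big(\sqrt r-\sqrt M\big)^2\le n^{-18}.\tag{13}$$

Next we match a codeword to each vertex $v$. Consider the five points $x_v$, $x_v\pm a$ and $x_v\pm b$. At each of them, (10) gives $f_v\ge n^{-2}$, so (11) forces $\pi_v=1$. By (11) and Lemma 6, $r=(1+O(n^{-17}))f_v$ there. By (13), there is an $\eta=O(n^{-8})$ such that $|\log(M/f_v)|\le\eta$ at all five points.

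Let $B_v\in\mathcal B$ attain the maximum at $x_v$. Its entries are positive, because those of $x_v$ are positive and $M(x_v)>0$. The affine function $\log(f_{B_v}/f_v)$ is at least $-\eta$ at $x_v$ and at most $\eta$ at all five points. Its increments along $a$ and $b$ therefore have absolute value at most $2\eta$. Hence
$$f_{B_v}=\big(1+O(n^{-7})\big)f_v\quad\text{throughout }X.\tag{14}$$
The $B_v$ are distinct, since $f_u(x_v)\le n^{-19}$ for $u\ne v$.

Suppose that $\mathcal B$ contains further codewords, and delete them all. Put $M_0=\max_vf_{B_v}$, so that $r/M_0=(1+o(1))\rho$. Since $\log t\le t/\mathrm e$, the change in $J$ is at most
$$\sum_{B\text{ deleted}}\Big(\frac1{\mathrm e}\sum_xf_B(x)\frac{r(x)}{M_0(x)}-\|B\|_1\Big)\le\sum_{B\text{ deleted}}\|B\|_1\Big(\frac{2.2+o(1)}{\mathrm e}-1\Big)<0,$$
by Lemma 7. This contradicts Lemma 1, so $\mathcal B=(B_v)_{v\in V}$.

Finally, each $x$ belongs to a cell that maximises $f_{B_v}(x)$. The error in (14) and the term containing $g_v$ in (8) are both $o(n^{-3})$. By Lemma 4, the index of that cell also maximises $\ell_v(x)$. ∎

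### C. Relating message length to independent sets

**Lemma 8.** *Let $\omega=\delta^2\tau/(2k)$, so that $\omega\ge n^{-43}$. There is a number $L_0$, computable in polynomial time, such that uniformly in $\sigma$,*
$$L(P_\sigma)=L_0-\omega\big(W(\sigma)+o(1)\big).$$

*Proof.* By (7), (10) and Lemma 6,
$$\frac{r(x_e)}2=\frac\delta k\big(1+O(n^{-1/3})\big).\tag{15}$$
The cell of $v$ in $P_\sigma$ has moment $\Gamma_v(A)+U_v$, where
$$U_v=\sum_{e\ni v}\iota_{ve}\sigma_e\frac{r(x_e)}2\frac{x_e}N=O(n^{-21}).$$
Set $L_0=\sum_v\Psi(\Gamma_v(A))-\sum_xr(x)\log\binom Nx$.

Near $T_v$, the second and third derivatives of $\Psi$ are $O(Nk)$ and $O(Nk^2)$. Expand (1) about $\Gamma(A)$, and use Lemma 6 to evaluate the derivatives at $T$ instead. This gives
$$L(P_\sigma)=L_0+\sum_v\nabla\Psi(T_v)\cdot U_v+\frac12\sum_v\nabla^2\Psi(T_v)[U_v,U_v]+O(n^{-55}).$$

By (2), (8), (15) and Lemma 3, an edge $e=(u,v)$ contributes to the linear term the amount
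$$\sigma_e\frac{r(x_e)}2\log\frac{f_v(x_e)}{f_u(x_e)}=-\omega\big(h_e\sigma_e+O(n^{-1/3})\big).$$

For the quadratic term, note that $x_e-x_v=\iota_{ve}Kd_e$ for either end $v$ of $e$. By (9) and (15),
$$\bar U_v=\frac\delta k\Big(\sum_{e\ni v}\iota_{ve}\sigma_e+O(n^{-1/3})\Big),\qquad U_v-\theta_v\bar U_v=\frac{\delta K}{kN}\Big(\sum_{e\ni v}\sigma_ed_e+O(n^{-1/3})\Big).$$
Also, $\theta_{v,j}=\frac13+O(n^{-1/3})$ and $3K^2/N=\tau$. Thus (3) yields
$$\frac12\nabla^2\Psi(T_v)[U_v,U_v]=-\omega\bigg(\Big|\sum_{e\ni v}\sigma_ed_e\Big|^2+\frac1\tau\Big(\sum_{e\ni v}\iota_{ve}\sigma_e\Big)^2+O(n^{-1/3})\bigg).$$
There are $O(k)$ vertices and edges. The total error is therefore $O(\omega kn^{-1/3}+n^{-55})=o(\omega)$. ∎

We can now prove the main result.

**Theorem 2.** *The trinomial SMML problem is NP-hard. So is each of the following tasks:*

1. *computing $L^*$ to within $N^{-44}$;*
2. *given an observation $x$, computing a vector within distance $\sqrt{(\log N)/N}$ of some SMML estimate at $x$.*

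*Proof.* For the prior associated with $G$, Theorem 1 and Lemmas 2 and 8 give
$$L^*=L_0-\omega\big(W_0+4(1-\gamma)\alpha(G)+o(1)\big).$$
Since $N^{-44}=o(\omega)$, a solution to the first task determines $\alpha(G)$. So does an optimal partition, whose length can be evaluated to this accuracy.

For the second task, choose a vertex $p$ of $G$ and query the switch of $e_p$. The answer approximates the estimate given by some optimal partition $P_\sigma$. By Lemmas 2 and 8, $\sigma$ marks a maximum independent set.

The cell of $v$ has moment $T_v+O(n^{-21})$, so by (9) its estimate is $x_v/N+o(K/N)$. The two possible estimates are thus within $o(K/N)$ of two known points, whose distance apart is $2\sqrt2K/N>7\sqrt{(\log N)/N}$. The answer therefore reveals $\sigma_{e_p}$.

If $\sigma_{e_p}=1$, some maximum independent set contains $p$, and we count $p$ and delete it together with its neighbours. Otherwise some maximum independent set omits $p$, and we delete $p$ alone. Repeating on the smaller graph computes $\alpha(G)$. ∎

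**Corollary 2.1.** *Multinomial SMML is NP-hard for every fixed number $m\ge3$ of outcomes. Unless P = NP, its optimal length cannot be approximated to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Give the additional outcomes probability zero, and take $\epsilon=N^{-44}$. ∎

**Corollary 2.2.** *Given $\beta$ and the joint distribution of finite random variables $\mathbf x,\mathbf y$, it is NP-hard to minimise $H(\mathbf t)-\beta I(\mathbf t;\mathbf y)$ over functions $\mathbf t$ of $\mathbf x$, even when $\mathbf y$ takes three values.*

*Proof.* Apply (4) with $\beta=N$. ∎

## Appendix A. An approximation scheme

Here $X$ consists of the count vectors for $m$ outcomes, and $r$ is any rational distribution on $X$, given as a table. Implied constants may depend on $m$.

**Theorem 3.** *For fixed $m$ and any $\epsilon\in(0,1)$, a partition of length at most $L^*+\epsilon$ can be found in time $2^{O(\epsilon^{-3m})}$ times a polynomial in the input length.*

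*Proof.* Let $d(s,t)=s\log(s/t)-s+t$, and sum over coordinates to define $d$ for vectors. Then $-\log p(x|\theta)=d(x,N\theta)-\log p(x|x/N)$. Up to a constant, the length of a partition with cell label $\mathbf t$ is therefore
$$H(\mathbf t)+\mathbf E\,d(\mathbf x,\mu_{\mathbf t}),\tag{16}$$
where $\mu_t$ is the mean of cell $t$. Using other nonnegative vectors $\mu_t$, or coding $\mathbf t$ with other probabilities, cannot decrease this cost.

We need two inequalities. First, if $x,x'\in X$ satisfy $|\sqrt{x_j}-\sqrt{x'_j}|\le\eta<1$ for all $j$, then
$$m+d(x,\mu)\le\mathrm e^{6\eta}\big(m+d(x',\mu)\big)\quad\text{for all }\mu.\tag{17}$$
Indeed, in each coordinate the two counts are either both zero or both at least one. For $w\ge1$ and $t>0$, put $\lambda=\log(t/w^2)$. Then
$$d(w^2,t)=w^2(\mathrm e^\lambda-1-\lambda)\ge\min(w^2\lambda^2,w|\lambda|)/\mathrm e .$$
Hence $|\partial_wd(w^2,t)|=2w|\lambda|\le6(1+d(w^2,t))$. Integrating and summing over coordinates proves (17). The case $t=0$ is immediate.

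Second, coding an integer variable $\mathbf z$ with probabilities proportional to $\eta^{|z|}$ gives
$$H(\mathbf z)\le\mathbf E|\mathbf z|\log(1/\eta)+3\eta\qquad(0<\eta\le\tfrac12).\tag{18}$$

Take an optimal partition, and let $\Delta$ be the second term of (16). Then $\mathbf E|\sqrt{\mathbf x_j}-\sqrt{\mu_{\mathbf t,j}}|\le\sqrt\Delta$ for each $j$. Split its cells along a grid of side $\frac12$ in the coordinates $\sqrt{x_j}$. Apply (18), with $\eta=\frac12$, to the variables $\lfloor2\sqrt{\mathbf x_j}\rfloor-\lfloor2\sqrt{\mu_{\mathbf t,j}}\rfloor$. It shows that the entropy increases by at most $m(3+2\sqrt\Delta)$. By (17), representing each new cell by one of its points leaves a second term of at most $\mathrm e^3m$. Optimality gives
$$\Delta\le\mathrm e^3m+m(3+2\sqrt\Delta),$$
so $\Delta=O(1)$.

Now let $1/\eta\ge2$ be an integer, and divide the same coordinates into *cubes* of side $\eta$. Given the cube of $\mathbf x$, draw an independent $\mathbf x'$ from $r$ conditioned on that cube. Let $\mathbf t'$ be the optimal cell containing $\mathbf x'$. Then $H(\mathbf t')=H(\mathbf t)$, and (17) gives
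$$\mathbf E\,d(\mathbf x,\mu_{\mathbf t'})\le\Delta+O(\eta).$$

Group the cubes into *blocks* of $w=\eta^{-3}$ cubes per side, with a common offset $s\in\{0,\dots,w-1\}$ in every coordinate. Let $\mathbf z_j$ be the difference between the $j$th block indices of $\mathbf x$ and $\mu_{\mathbf t'}$. Averaged over $s$, the value of $|\mathbf z_j|$ is $1/w$ times the absolute difference between their cube indices. Some offset therefore has $\sum_j\mathbf E|\mathbf z_j|=O(\eta^2)$. By (18), appending the block of $\mathbf x$ to the label $\mathbf t'$ adds only $O(\eta)$ to its entropy.

Keep the probabilities of these labels and the vectors $\mu_t$ fixed. Assign each cube to the label of least expected cost among those it can receive. The resulting partition has length at most $L^*+O(\eta)$, and each of its cells is a union of cubes from one block.

Length is additive over cells, so the best partition of this kind can be found separately in each occupied block. Dynamic programming over subsets of its $w^m$ cubes takes $O(3^{w^m})$ steps. Try every offset, choose $\eta=\Theta(\epsilon)$ sufficiently small, and evaluate each cell's cost to within $\epsilon/(4|X|)$. ∎

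## Appendix B. Analysis of Gaussian clustering

For a partition of a finite list of points in $\mathbb R^2$, consider the *score*
$$\sum_C\bigg(\chi(|C|)-\frac12\min_z\Big(\sum_{x\in C}|x-z|^2+\beta|z|^2\Big)\bigg),$$
where $|C|$ is the number of points in $C$ and $\chi(0)=0$. We treat two cases.

- With $\beta=0$ and $\chi(t)=t\log t-t$, maximising the score is entropy-penalised $k$-means.
- With $\beta=1$ and $\chi(t)=\log\frac{(t-1)!}{t+1}$, the score is, up to a constant, the log posterior of a Dirichlet process mixture [7]. Its concentration is $1$, its base measure is $\mathcal N(0,I)$, and its components have covariance $I$.

In both cases $\chi$ is strictly convex on the nonnegative integers, and $\chi(t)=t\log t-t+O(\log(t+1))$. For bounded $s$,
$$\chi(n+s)=\chi(n)+c_ns+\frac{s^2}{2n}+O(n^{-2}),\qquad c_n=\log n+O(1/n).\tag{19}$$

**Theorem 4.** *In either case, given $M$ rational points in the plane, it is NP-hard to compute the maximum score to within $1/M$. In particular, finding a maximising partition is NP-hard.*

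*Proof.* Identify the plane of $V$ isometrically with $\mathbb R^2$. Take $D$ from Lemma 2, put $n=k^{10}$, and choose an integer $R$ with $8\log k\le R^2\le9\log k$. Use the fields for $\gamma=4/R^2$.

Place $n$ copies of $Rv$ for each $v\in V$, and call these a *group*. For each edge $e=(u,v)$, place one *light* point at $Ru+(R/2+\xi_e/n)d_e$, with $|\xi_e|\le k$ to be chosen. There are at most $3k$ light points, and all points have squared norm $O(k\log k)$.

Consider a maximising partition. The score is strictly convex in the number of copies of a point transferred between two clusters. Hence no group is divided, and there are at most $4k$ clusters.

Up to a constant and an error $O(k^3)$, the score is a sum over the clusters that contain groups. A cluster with $j$ groups contributes $n(j\log j-\Sigma/2)$, where $\Sigma\ge(j-1)R^2$ is the sum of squared distances of their sites from their mean. This contribution is zero for $j=1$ and at most $-2n\log k$ for $j\ge2$. Thus no two groups share a cluster.

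The minimising $z$ for the cluster containing the group of $v$ is $Rv+O(k^2/n)$. Suppose that a light point is not in the cluster of either end of its edge, and move it to one of them. If its old cluster has no group, the score rises by at least $\log n-\log(3k)-R^2/4-O(1)>0$. Otherwise, by (7), it rises by at least $R^2/2-o(1)$. Every maximising partition is therefore described by a spin vector, as before.

The cluster of $v$ contains $s_v=\frac12\sum_{e\ni v}(1+\iota_{ve}\sigma_e)$ light points. Their offsets from $Rv$ sum to $Y_v+O(k/n)$, where
$$Y_v=\frac R4\sum_{e\ni v}(\iota_{ve}+\sigma_e)d_e .$$
The light point of $e$ has squared offset $2(R/2+\sigma_e\xi_e/n)^2$, and $\sum_vs_v$ is constant. Completing the square in $z$ and using (19), we find that the score is
$$\text{const}-\frac Rn\sum_e\xi_e\sigma_e+\frac1{2n}\sum_v\big(s_v^2+|Y_v-\beta Rv|^2\big)+O(k^3/n^2).$$

The part quadratic in $\sigma$ is $R^2/(32n)$ times the quadratic part of $W$. The linear part of the last sum, including its prefactor, has known coefficients of size $O(R^2D/n)$. We can therefore choose $\xi_e=O(RD)$ so that the score equals
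$$\text{const}+\frac{R^2}{32n}\big(W(\sigma)+o(1)\big).$$
The constant is found by evaluating any one $\sigma$.

Rounding all coordinates to multiples of $n^{-3}$ changes the score of every partition by $o(1/n)$. Since $M\ge kn$, accuracy $1/M$ determines $\alpha(G)$ by Lemma 2. ∎

## Appendix C. Proof that spins encode independent sets

We prove Lemma 2, writing $(i,j)$ for $ia+jb$.

*Proof.* Up to a constant,
$$W=2\sum_{\{e,e'\}}c_{ee'}\sigma_e\sigma_{e'}+\sum_eh_e\sigma_e .$$
The first sum is over pairs of edges that meet at a vertex $v$, and $c_{ee'}=\langle d_e,d_{e'}\rangle+\gamma\iota_{ve}\iota_{ve'}$. Thus $1-\gamma\le|c_{ee'}|\le\frac52$. A coupling is negative exactly when it joins a vertical edge, of direction $b$, to a diagonal edge, of direction $a-b$.

Call a pair *violated* if $c_{ee'}\sigma_e\sigma_{e'}<0$. A violation loses $4|c_{ee'}|$, which is at least one *unit* of size $4(1-\gamma)$.

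A planar graph of maximum degree four can be drawn in polynomial time on a square grid of polynomial size, with its edges as internally disjoint grid paths [17]. Draw $G$ in this way and enlarge the drawing by a factor of four. Call its paths *wires*.

In each wire, choose one enlarged grid segment and insert a detour. In coordinates relative to the segment's left or lower end:

- for a horizontal segment, replace the step $(1,0),(2,0)$ by $(1,0),(2,-1),(2,0)$;
- for a vertical segment, replace the step $(0,1),(0,2)$ by $(0,1),(-1,2),(0,2)$.

The new points are distinct and lie off the enlarged grid lines, so the wires remain internally disjoint. Each wire now has exactly one negative coupling, and has a coupling of magnitude $1-\gamma$ at the start of its detour. Given the spins of its first and last edges, its least possible loss is therefore one unit if they agree, and zero otherwise.

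Translate the drawing and choose $D$ so that it lies in $V$. Give every unused edge the field $60$. An edge meets at most ten others, so changing an unused spin from $-1$ to $1$ gains at least $120-100>0$. We may thus fix all unused spins at $1$. Give each used edge $e$ the field $-2\sum_{e'\text{ unused}}c_{ee'}$, which cancels their effect on it.

At a vertex $p$ of $G$, the $\deg p$ used edges are horizontal or vertical, so their mutual couplings are positive. Mark one of them as $e_p$, and add $-2(1-\gamma)(\deg p-1)$ to its field. Put $z_p=(1+\sigma_{e_p})/2$. Up to a constant, the added field is a loss of $(\deg p-1)z_p$ units. All fields have magnitude at most $60$.

Fix the marked spins. If the used spins at $p$ are not all equal, then $\deg p-1$ pairs at $p$ are violated. Making them all equal to $\sigma_{e_p}$ repairs these pairs. It changes at most $\deg p-1$ wire ends, each at a cost of at most one unit after the wire is reoptimised. We may therefore assume that the spins agree at every $p$.

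The least loss for the given $z$, in units, is then
$$\sum_{pq\in E(G)}1_{z_p=z_q}+\sum_p(\deg p-1)z_p=|E(G)|-\sum_pz_p+2\sum_{pq\in E(G)}z_pz_q .$$
If $z$ selects two adjacent vertices, deselecting one of them strictly lowers this expression. Its minimum is consequently $|E(G)|-\alpha(G)$, attained exactly at the maximum independent sets. Every other $z$ loses at least one further unit, and a unit is at least $2$. The constants dropped along the way are explicit, and together they determine $W_0$. ∎
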